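# A Short Proof of a Lower Bound Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu (2014) stated the minimax lower bound $C\varepsilon^{\frac{2}{3/2+2\alpha}}$ for recovering an image with a smooth edge from a noisy Riesz transform ($0<\alpha<\frac12$) or Bessel transform ($0<\alpha<2$). We prove it for both full ranges by one short argument, using closed edges of uniformly bounded curvature and length. These edges are not star-shaped. For indicator functions of star-shaped sets, we show that the bound holds when $\alpha<\frac12$ and fails for the Bessel transform when $\alpha>1$.

**Keywords** Bessel transform; Riesz transform; minimax risk; edge.

**AMS(2000) subject classifications** 62G05, 62C20, 42B15

## 1. Introduction

Many imaging problems ask for a function $f$ on $\mathbb R^2$ from an observation

$$Y=Kf+\varepsilon W, \tag{1.1}$$

where $K$ is a linear operator, $W$ is Gaussian white noise and $\varepsilon>0$. Their difficulty over a class $V$ is measured by

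$$\mathcal M(\varepsilon,V):=\inf_{\hat f}\sup_{f\in V}E\|\hat f-f\|_2^2 .$$

The class considered by Hu ([6]), written $\mathcal E^2(A)$ here, consists of compactly supported functions that are $C^2$ off a smooth edge. The role of $A$ is not specified there. We let it bound the curvature of the edge, as in [9].

For the Radon transform, Candès and Donoho ([2]) found the rate $\varepsilon^{4/5}$, up to lower order factors, and Colonna, Easley, Guo and Labate ([3]) attained it with shearlets. For Riesz and Bessel transforms, Hu and Liu ([7]) gave an estimator with risk of order $\varepsilon^{\frac{2}{3/2+2\alpha}}\log\varepsilon^{-1}$, and Hu ([6]) stated the corresponding lower bound. Her proof follows [2]. It uses the Hardy–Littlewood–Sobolev inequality, a reduction to a sufficient statistic, the inverse of a Gram matrix, a quoted lemma on correlated Gaussian vectors, and a comparison of the two kernels.

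This paper gives a proof that needs none of these steps. Both Fourier multipliers are at most $|\omega_2|^{-\alpha}$, so the analysis reduces to one integral in one variable. The only outside tools are Plancherel's theorem and the Gaussian likelihood ratio. The proof also avoids two defects of [6]. The edges used there have curvature of order $m^{2\alpha/(2\alpha+1)}$ with $m\to\infty$, and the exponent $p=2/(1+\alpha)$ used there is admissible only for $\alpha<1$.

We need only a small part of $\mathcal E^2(A)$. Let $\mathcal J(A)$ consist of the indicator functions of domains in the disc $|x|\le L/A$ whose boundary is one smooth simple closed curve, of curvature at most $A$ and length at most $L/A$. Here $L$ is an absolute constant supplied by the proof. Some definitions, such as that of [9], confine the image to the unit square and bound its intensity. Our bound covers them when $A\ge 2L$, since translating the images and multiplying them by a constant affects only $C$. Definitions that require a star-shaped edge are discussed at the end of Section 2.

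Hypercubes of $m^{-1}\times m^{-2}$ edge perturbations are classical ([2, 8]), and so is the use of vanishing moments in lower bounds for deconvolution ([4]). Lemma 1 below is an elementary inequality of Poincaré type, and Lemma 2 is Assouad's argument ([1]). The step we have not seen elsewhere is the use of a thin horseshoe, which produces the vanishing moments with indicator functions alone.

## 2. Main Theorem

We write $\mathcal F f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$ and use the multiplier form of the two convolution operators ([10], Chapter V).

**Definition 1** The Riesz transform $I_\alpha$ $(0<\alpha<\frac12)$ and the Bessel transform $B_\alpha$ $(0<\alpha<2)$ are given by

$$\mathcal F(I_\alpha f)=|\omega|^{-\alpha}\mathcal Ff,\qquad \mathcal F(B_\alpha f)=(1+|\omega|^2)^{-\alpha/2}\mathcal Ff .$$

Other normalizations only rescale $\varepsilon$. From now on $K$ is either operator, with $\alpha$ in its stated range. The functions to which the lemmas apply are bounded and compactly supported. Constants may depend on $\alpha$ and $A$, but never on $m$ or $\varepsilon$.

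**Lemma 1** Let $\psi$ vanish outside the strip $|x_2|\le\delta$. Suppose that either

(a) $\psi$ is even in $x_2$ and $\int\psi(x_1,x_2)\,dx_2=0$ for every $x_1$, or

(b) $\alpha<\frac12$.

Then $\|K\psi\|_2\le C\delta^\alpha\|\psi\|_2$, with $C$ depending only on $\alpha$.

**Proof.** The multiplier of $K$ is at most $|\omega_2|^{-\alpha}$. By Plancherel's theorem in $x_1$, it suffices to show that each section $u=\psi(x_1,\cdot)$ satisfies

$$\int_{\mathbb R}|s|^{-2\alpha}|\mathcal Fu(s)|^2\,ds\le C\delta^{2\alpha}\|u\|_2^2 .$$

The range $|s|\ge1/\delta$ contributes at most $2\pi\delta^{2\alpha}\|u\|_2^2$. On the remaining range we use

$$|\mathcal Fu(s)|\le|\delta s|^k\|u\|_1\le|\delta s|^k\sqrt{2\delta}\,\|u\|_2 .$$

In case (b) we take $k=0$. In case (a) we may take $k=2$, because $\mathcal Fu(s)=\int(\cos st-1)u(t)\,dt$. So this range contributes at most $2\delta^{2\alpha}\|u\|_2^2\int_{-1}^1|y|^{2k-2\alpha}dy$, and the integral is finite in both cases. ∎

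**Lemma 2** Let $\psi_0,\dots,\psi_{m-1}$ be nonzero functions vanishing outside disjoint sets $S_0,\dots,S_{m-1}$, with $\|K\psi_j\|_2\le\varepsilon$. If $V$ contains $f_\xi=f_0+\sum_j\xi_j\psi_j$ for every $\xi\in\{0,1\}^m$, then

$$\mathcal M(\varepsilon,V)\ge\frac1{16}\sum_j\|\psi_j\|_2^2 .$$

**Proof.** Fix an estimator $\hat f$ and put $\ell_j(\xi)=\int_{S_j}|\hat f-f_\xi|^2$. If $\xi$ and $\xi'$ differ only in coordinate $j$, then $\ell_j(\xi)+\ell_j(\xi')\ge\frac12\|\psi_j\|_2^2$.

By the Cameron–Martin formula, the laws of $Y$ under $f_{\xi'}$ and $f_\xi$ have likelihood ratio $\exp(\tau Z-\tau^2/2)$, where $\tau=\|K\psi_j\|_2/\varepsilon\le1$ and $Z\sim N(0,1)$ under $f_\xi$. This ratio is at least $1$ on the event $Z\ge\frac12$, whose probability exceeds $\frac14$. Hence

$$E_\xi\ell_j(\xi)+E_{\xi'}\ell_j(\xi')\ge E_\xi\big[(\ell_j(\xi)+\ell_j(\xi'))1_{\{Z\ge1/2\}}\big]\ge\tfrac18\|\psi_j\|_2^2 .$$

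Summing over the $2^{m-1}$ such pairs, and then over $j$, gives $2^{-m}\sum_\xi E_\xi\|\hat f-f_\xi\|_2^2\ge\frac1{16}\sum_j\|\psi_j\|_2^2$. ∎

These two lemmas lead directly to the main result.

**Theorem** Let $A>0$, and let $K=I_\alpha$ with $0<\alpha<\frac12$ or $K=B_\alpha$ with $0<\alpha<2$. There is a constant $C>0$ such that

$$\mathcal M(\varepsilon,\mathcal E^2(A))\ge\mathcal M(\varepsilon,\mathcal J(A))\ge C\varepsilon^{\frac{2}{3/2+2\alpha}}\qquad(0<\varepsilon\le1).$$

**Proof.** The first inequality holds because $\mathcal J(A)\subset\mathcal E^2(A)$. For the second, we pinch the two arms of a horseshoe and then push them apart symmetrically. Fix

- a domain $U$, bounded by a smooth simple closed curve, that meets the slab $|x_1|<3$ exactly in the two bars $1<|x_2|<2$ (join the bars to the right of the slab and round them off to the left);
- a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ for $|t|\le1$ and to $1$ for $|t|\ge2$;
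- a nonzero smooth $h:\mathbb R\to[0,1]$ supported in $(0,1)$.

For $m\ge1$ and $\xi\in\{0,1\}^m$, set

$$w=m^{-2}+(1-m^{-2})\chi,\qquad H_\xi(t)=m^{-2}\sum_{j=0}^{m-1}\xi_jh(mt-j).$$

Let $U_\xi$ be obtained from $U$ by replacing the two bars with

$$\{|x_1|<3,\ \ w(x_1)<|x_2|-H_\xi(x_1)<2w(x_1)\}.$$

The four new edges are the graphs of $\pm(H_\xi+w)$ and $\pm(H_\xi+2w)$. They are disjoint, and they agree with the old edges for $2\le|x_1|<3$. These functions and their first two derivatives are bounded independently of $m$ and $\xi$. So $\partial U_\xi$ is a smooth simple closed curve of curvature at most $A_0$ and length at most $L_0$, lying in the disc $|x|\le L_0$, for absolute constants $A_0$ and $L_0$. With $R=A_0/A$ and $L=A_0L_0$, the functions $f_\xi(x)=1_{U_\xi}(x/R)$ therefore belong to $\mathcal J(A)$.

Since $w=m^{-2}$ on $[0,1]$, we have $f_\xi=f_0+\sum_j\xi_j\psi_j$, where

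$$\psi_j(x)=\psi\Big(\frac{mx_1}{R}-j,\ \frac{m^2x_2}{R}\Big),\qquad \psi(y)=1_{\{1<|y_2|-h(y_1)<2\}}-1_{\{1<|y_2|<2\}} .$$

The fixed function $\psi$ vanishes outside $(0,1)\times[-3,3]$, is even in $y_2$, has integral zero on every vertical line, and satisfies $\|\psi\|_2^2=4\int h>0$. Thus the $\psi_j$ have disjoint supports, and Lemma 1(a) with $\delta=3Rm^{-2}$ gives

$$\|\psi_j\|_2^2\ge c\,m^{-3},\qquad\|K\psi_j\|_2\le C_1m^{-(3/2+2\alpha)} \tag{2.1}$$

for some $c>0$ and $C_1\ge1$. Take $m=\big\lceil(C_1/\varepsilon)^{1/(3/2+2\alpha)}\big\rceil$. Then $\|K\psi_j\|_2\le\varepsilon$, and Lemma 2 yields

$$\mathcal M(\varepsilon,\mathcal J(A))\ge\frac c{16}\,m^{-2}\ge C\varepsilon^{\frac{2}{3/2+2\alpha}}. \qquad∎$$

The proof is complete. The following complement concerns star-shaped edges, the kind used in [2, 6], and explains why a different shape was needed above. In polar coordinates, let $\mathcal S(A)$ consist of the functions $1_{\{r<\rho(\theta)\}}$, where $\rho$ is $2\pi$-periodic and $C^2$, with $\frac1{10}\le\rho\le\frac12$ and $|\rho''|\le A$.

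**Proposition** Let $A>0$ and $0<\varepsilon\le1$.

(i) If $0<\alpha<\frac12$, then $\mathcal M(\varepsilon,\mathcal S(A))\ge C\varepsilon^{\frac{2}{3/2+2\alpha}}$ for both operators.

(ii) If $K=B_\alpha$ and $1<\alpha<2$, then $\mathcal M(\varepsilon,\mathcal S(A))\le C\varepsilon^{\frac{2}{5/2+\alpha}}=o\big(\varepsilon^{\frac{2}{3/2+2\alpha}}\big)$ as $\varepsilon\to0$.

**Proof.** (i) Take $\rho_\xi=\frac14+aH_\xi$ on $[0,2\pi)$, where $0<a\le\frac14$ and $a\|h''\|_\infty\le A$. Now $\psi_j$ is the indicator function of

$$\{\tfrac14\le r<\tfrac14+am^{-2}h(m\theta-j)\}.$$

This set has area comparable to $m^{-3}$ and lies in the strip $|r\cos(\theta-j/m)-\frac14|\le m^{-2}$. Since $K$ commutes with rigid motions, Lemma 1(b) gives (2.1), and we conclude as before.

(ii) Choose a smooth $\Lambda$ with $\Lambda(0)=0$, with $\Lambda'$ supported in $(0,1)$, and with $\Lambda(r)=r$ on $[\frac1{10},\frac12]$. Choose a smooth even $\kappa$ supported in $[-1,1]$ with integral $1$. For $0<b\le1$, and with angles taken modulo $2\pi$, put

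$$g_\vartheta(r,\theta)=r^{-1}\Lambda'(r)\,b^{-1}\kappa\big((\theta-\vartheta)/b\big).$$

For $f\in\mathcal S(A)$, integration in $r$ followed by Taylor's formula gives $\langle f,g_\vartheta\rangle=\rho(\vartheta)+O(b^2)$. Also $\|g_\vartheta\|_2=O(b^{-1/2})$ and $\|(1-\Delta)g_\vartheta\|_2=O(b^{-5/2})$, so Hölder's inequality on the Fourier side gives $\|B_\alpha^{-1}g_\vartheta\|_2=O(b^{-1/2-\alpha})$.

Let $\hat\rho(\vartheta)$ be $\langle Y,B_\alpha^{-1}g_\vartheta\rangle$ truncated to $[\frac1{10},\frac12]$, and let $\hat f=1_{\{r<\hat\rho(\theta)\}}$. Then

$$E\|\hat f-f\|_2^2\le\int_0^{2\pi}E|\hat\rho-\rho|\,d\theta=O\big(b^2+\varepsilon b^{-1/2-\alpha}\big).$$

Take $b=\varepsilon^{1/(5/2+\alpha)}$. ∎

Part (i) gives the theorem for star-shaped definitions of the class whenever $\alpha<\frac12$, which includes every Riesz transform in Definition 1. Part (ii) shows that for $\alpha>1$ no choice of bumps can repair the construction of [6] while keeping $\rho''$ bounded. We claim no lower bound for star-shaped classes when $\alpha\ge\frac12$. A change of behaviour at $\alpha=\frac12$ is known for change-points in one dimension ([5]).
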